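# Classical solutions of stochastic Hamilton–Jacobi–Bellman equations with controlled jumps and random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic Hamilton–Jacobi–Bellman equation of a control problem with random coefficients and an additive cost. The control acts on the drift and on jumps of order $\beta\in[1,2)$, including the jumps that drive the coefficients. The coefficients are bounded and Lipschitz in the state, and the terminal cost is $C^3$. If $\beta=1$, the compensators satisfy a cancellation condition. The state carries a nondegenerate stable-like noise of order $\alpha\in[\beta,2]$ that the coefficients do not observe. This noise is additive when $\beta<\alpha$, and the state has no other Brownian term.

We prove that the value function has a Hölder continuous gradient. If $\beta<\alpha$ or $\beta=\alpha=1$, it is a semimartingale at every state and is the unique classical solution in a class of uniformly Hölder fields. In the second case the equation is fully nonlinear. No smallness, convexity or invertibility of the jump map is required. For every $\beta=\alpha\in(1,2)$ we construct spatially smooth data for which the nonlocal term diverges at one instant, so that no solution of this class exists.

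**Keywords:** Stochastic control; Stochastic HJB equation; Controlled jumps; Classical solution; Semimartingale

## 1. Introduction

When the coefficients of a control problem are random, its value function is a random field, and Bellman's equation becomes a backward stochastic partial differential equation (BSPDE). Peng [14] introduced this stochastic Hamilton–Jacobi–Bellman (HJB) equation. He solved it in Sobolev spaces when the diffusion is uncontrolled and has a nondegenerate part that the coefficients do not observe. Observed noise cannot be expected to smooth, since the costs may be translated along with it.

Meng, Dong, Shen and Tang [13] added controlled jumps of finite activity. They showed that a classical solution is the value function, and that the value function is a classical solution if, among other things, it is a smooth semimartingale field. Their existence theorem gives a weak solution under Peng's condition, with invertible jump maps. They point out two open questions: the existence of classical solutions, and conditions under which the value function is a semimartingale.

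For controlled noise, later work has concentrated on generalized solutions. See Qiu [15] for viscosity solutions with controlled diffusion and Liang and Meng [12] for jumps. Semiconcave solutions with uncontrolled degenerate noise are studied in [4]. The classical theories known to us concern linear or semilinear equations [6, 17, 18]. In particular, the Schauder estimates of Li, Tang and Ye [11] apply to stochastic HJB equations whose diffusion is independent of the control. We know of no published general result on classical solutions when the control acts, at leading order, on the noise that drives the coefficients.

We obtain such a result for jumps. Consider, for example,
$$dX=b(t,X,u)\,dt+\sigma_0(t,X_-,u)\,dZ^0+\sigma_1(t,X_-,u)\,dZ^1. \tag{1.1}$$
Here $Z^0,Z^1$ are independent rotationally symmetric Cauchy processes with their jumps larger than one removed. The data are adapted to $Z^0$, bounded and Lipschitz in $x$, the terminal cost is $C^3$, and $\sigma_1$ is uniformly invertible. This is Peng's problem with both noise coefficients controlled and with Cauchy processes in place of Brownian motions. We show that its stochastic HJB equation has a unique classical solution.

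More generally, let $\alpha$ be the order of the unobserved nondegenerate noise and $\beta\le\alpha$ that of the controlled jumps. Under Assumptions 2.1–2.3, and with classical solutions as in Definition 5.1, our results are as follows.

| Orders | Spatial regularity of the value function | Classical solution |
|---|---|---|
| $\beta<\alpha$ | $C^\theta$ for all $\theta<1+\alpha/\beta$ | exists and is unique |
| $\beta=\alpha=1$ | $C^{1+\gamma}$ | exists and is unique |
| $1<\beta=\alpha<2$ | $C^{1+\gamma}$, and $\gamma$ can be arbitrarily small | need not exist |

In the first two cases both questions of [13] are answered for our model. Unlike [13], we allow infinite variation and noninvertible jump maps, but we treat neither recursive costs nor an observed Brownian term in the state.

The deterministic counterpart of the second row is due to Silvestre [16]; see also [5]. As in those works, we prove a Hölder estimate for difference quotients. The gain comes from a single jump, an idea of Bass and Levin [2]. We compare two controlled paths at an unobserved jump, where the random field itself does not jump. The first row uses a short-time approximation by the additive noise, in the spirit of [7].

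Spatial regularity does not by itself give the equation. The jumps of the state are correlated with those of the field, and the resulting term is not bounded by any spatial norm. We estimate it one dyadic scale at a time, along the controlled path.

For Bellman equations whose coefficients are regular in time, nonlocal Evans–Krylov theory gives classical solutions at every order [3, 8]. The third row shows that its estimate fails for coefficients that are only measurable in time, as predictable coefficients are. The example uses the compensator of a controlled jump as a strong drift. This steepens the solution as in the fractal Burgers equation [1], and we repeat the effect on smaller and smaller scales.

Section 2 formulates the problem and Section 3 records dynamic programming. Section 4 proves spatial regularity. Existence and verification are in Section 5, and the counterexample is in Section 6.

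## 2. Notation and formulation of the problem

### 2.1. Notation

Fix $T>0$ and orders $1\le\beta\le\alpha\le2$ with $\beta<2$. A complete probability space carries three independent objects:

- a Brownian motion $W$;
- a Poisson random measure $\mu$ with $\sigma$-finite intensity $\nu(de)\,dt$ on a disjoint union $E=E_0\cup E_1$, with compensated measure $\tilde\mu$;
- an $\mathbb R^n$-valued process $S$, which is either zero or the stable process with generator $-(-\Delta)^{\alpha/2}$.

We write $\mathcal L$ and $P_\tau$ for the generator and semigroup of $S$. Let $\mathbb F$ be the augmented filtration of $(W,\mu,S)$. Let $\mathbb G$ be that of $W$ and the restriction of $\mu$ to $E_0$. Put $\mathbb E_t=\mathbb E[\,\cdot\,|\mathscr F_t]$. This operator maps $\mathscr G_T$-measurable variables to $\mathscr G_t$-measurable ones.

For noninteger $\theta>0$, $\|\cdot\|_\theta$ is the norm of $C^\theta(\mathbb R^n)$. The symbols $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\nu$ denote the supremum, bounded Lipschitz and $L^2(\nu)$ norms. Constants $c,C>0$ are deterministic and never depend on the control or the initial time.

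### 2.2. The control problem

Let $U$ be a compact metric space. A control is an $\mathbb F$-predictable $U$-valued process. The state $X=X^{t,x;u}$ solves
$$dX_s=b(s,X_s,u_s)\,ds+\int_E g(s,e,X_{s-},u_s)\,\tilde\mu(de,ds)+dS_s,\qquad X_t=x.$$
The cost and the value function are
$$J(t,x;u)=\mathbb E_t\Big[\int_t^T f(s,X_s,u_s)\,ds+h(X_T)\Big],\qquad V(t,x)=\operatorname*{ess\,inf}_uJ(t,x;u).$$
Fix a constant $L\ge1$, which may be arbitrarily large.

**Assumption 2.1.** The maps $b,g,f$ are jointly measurable, $\mathbb G$-predictable and continuous in $u$. The maps $b,f$ are bounded by $L$ and $L$-Lipschitz in $x$. The function $h$ is $\mathscr G_T$-measurable and bounded by $L$ in $C^3$. For a deterministic measurable $\rho:E\to(0,L]$,
$$|g(t,e,x,u)|\le\rho(e),\qquad |g(t,e,x,u)-g(t,e,x',u)|\le\rho(e)|x-x'|.$$

**Assumption 2.2.** For $0<r\le1$,
$$\nu(\rho>r)\le Lr^{-\beta},\qquad\Big|\int_{\{\rho>r\}}g(t,e,x,u)\,\nu(de)\Big|\le Lr^{1-\beta}.$$

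If $\beta>1$, the second bound follows from the first after enlarging $L$. If $\beta=1$, it holds for symmetric jumps. Note that $\int\rho^p\,d\nu<\infty$ for all $p>\beta$.

**Assumption 2.3.** One of the following holds.

- **(S)** $S$ is the $\alpha$-stable process.
- **(U)** $S=0$ and $\beta=\alpha$. For all $(t,\omega,x,u)$, the image of $\nu|_{E_1}$ under $g(t,\cdot,x,u)$ dominates $L^{-1}|y|^{-n-\alpha}dy$ on $\{|y|\le1/L\}$.

System (1.1) is an instance of (U), with $\alpha=\beta=1$. Assumptions 2.1–2.3 are in force in Sections 3–5.

## 3. Dynamic programming

For a fixed control, write $X^{t,x;u}_s=x+(S_s-S_t)+Y^x_s$.

**Lemma 3.1.** For $p>\beta$ and $r>0$, with suprema over $[t,t+\tau]\cap[t,T]$,
$$\mathbb E_t\sup|Y^x|^p\le C\tau,\qquad \mathbb E_t\sup|Y^x-Y^{x'}|^p\le C\tau|x-x'|^p, \tag{3.1}$$
$$\mathbb P_t\big(\sup|Y^x|>r\big)\le C\tau r^{-\beta}. \tag{3.2}$$
These bounds also hold conditionally on the whole path of $S$, and from stopping times.

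*Proof.* Enlarging the filtration by the path of $S$ does not change the compensator of $\mu$. For $p\le2$, (3.1) follows from the Burkholder–Davis–Gundy inequality, the bound $(\sum y_i^2)^{p/2}\le\sum|y_i|^p$ and Gronwall's lemma. For $p>2$, use Kunita's inequality [10].

Let $r\le1$. A mark with $\rho>r$ occurs with probability at most $L\tau r^{-\beta}$. Apart from these jumps, $Y$ consists of a drift bounded by $2L\tau r^{1-\beta}$ and a martingale with variance at most $C\tau r^{2-\beta}$. If the drift bound exceeds $r/2$, (3.2) is trivial. Otherwise it follows from Doob's inequality. For $r>1$, use (3.1) with $p=2$. ∎

**Lemma 3.2.** The field $V(t,\cdot)$ is $\mathscr G_t$-measurable and $\|V(t,\cdot)\|_1\le C$. For each $(t,x)$ and $\varepsilon>0$, some control satisfies $J(t,x;u)\le V(t,x)+\varepsilon$ a.s. For $t\le s\le T$,
$$V(t,x)=\operatorname*{ess\,inf}_u\mathbb E_t\Big[\int_t^sf+V(s,X_s)\Big]. \tag{3.3}$$
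For every control, $V(s,X_s)+\int_t^sf$ is a submartingale. Moreover,
$$|V(t,x)-\mathbb E_tV(s,x)|\le C(s-t)^{1/2}. \tag{3.4}$$

*Proof.* The argument follows [13, Section 3]. By (3.1), $J$ and $V$ are bounded and Lipschitz in $x$. Controls can be pasted along countable $\mathscr F_t$-measurable partitions. Hence the costs are directed downward, and $\varepsilon$-optimal controls exist. Approximation by countably valued states extends this to $\mathscr F_t$-measurable initial states. Concatenation at time $s$ then gives (3.3) and the submartingale property. Since $\mathbb E_t(|X_s-x|^2\wedge1)\le C(s-t)$, we obtain (3.4).

The unobserved noise up to time $t$ is independent of $\mathscr G_T$ and of its own later increments, taken together. Freeze this past in a control and apply Fubini's theorem. This shows that the essential infimum can be restricted to controls that ignore it. Their costs are $\mathscr G_t$-measurable. ∎

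## 4. Spatial regularity of the value function

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold.

1. If $\beta<\alpha$, then for each noninteger $\theta<1+\alpha/\beta$ we have $\|V(t,\cdot)\|_\theta\le C$ a.s., for all $t$.
2. If $\beta=\alpha$, there is $\gamma=\gamma(n,\alpha,L,T)\in(0,\frac12]$ such that $\|V(t,\cdot)\|_{1+\gamma}\le C$ a.s., for all $t$. A single exponent $\gamma_*=\gamma_*(n,L,T)$ serves for all $\alpha\in[1,\frac32]$.

### 4.1. Controlled jumps of lower order

*Proof of Theorem 4.1(1).* Here (S) holds. Fix $p\in(\beta,\alpha)$. Suppose that $\|DV(t,\cdot)\|_\kappa\le C$ for all $t$, for some $\kappa\in[0,1]$. This is true for $\kappa=0$.

Put $\varphi=V(t+\tau,\cdot)$ and $\Delta S=S_{t+\tau}-S_t$. Since $\Delta S$ is independent of $\mathscr F_t\vee\mathscr G_T$, (3.3) gives
$$R_{t,\tau}(x):=V(t,x)-\mathbb E_tP_\tau\varphi(x)=\operatorname*{ess\,inf}_u\mathbb E_t\Big[\int_t^{t+\tau}f+\varphi(x+\Delta S+Y^x_{t+\tau})-\varphi(x+\Delta S)\Big].$$
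We have $\|\varphi(\cdot+y)-\varphi\|_\kappa\le C|y|$. Together with both bounds in (3.1), this yields $\|R_{t,\tau}\|_\kappa\le C\tau^{1/p}$.

Let $\tau_j=2^{-j}(T-t)$. Telescoping the sequence $\mathbb E_tP_{\tau_j}V(t+\tau_j,\cdot)$ gives
$$V(t,\cdot)=\mathbb E_tP_{T-t}h+\sum_{j\ge1}\mathbb E_tP_{\tau_j}R_{t+\tau_j,\tau_j}.$$
The stable semigroup satisfies $\|P_\tau\psi\|_\theta\le C\tau^{-(\theta-\kappa)/\alpha}\|\psi\|_\kappa$ for $\theta>\kappa$. The series is therefore bounded in $C^\theta$ whenever $\theta<\kappa+\alpha/p$.

This improves $\kappa$ by any amount less than $\alpha/p-1>0$. Finitely many iterations reach $\kappa=1$, and one more gives every $\theta<1+\alpha/p$. Finally, take $p$ close to $\beta$. ∎

### 4.2. Controlled jumps of leading order

*Proof of Theorem 4.1(2).* Fix $z\ne0$ and put
$$w(t,x)=\frac{V(t,x+z)-V(t,x)}{|z|}.$$
Then $|w|\le C$. Let $m(r)$ be the least deterministic bound, valid a.s. for each $t$, for $|w(t,x)-w(t,x')|$ over $|x-x'|\le r$. For $\eta>0$ and $\gamma\in(0,\frac12]$, put
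$$M=\sup_{r\ge\eta}r^{-\gamma}m(r)<\infty .$$
It suffices to bound $M$ independently of $z$ and $\eta$. The constants in Steps 1–3 do not depend on $z$, $\eta$ or $\gamma$.

Fix $t<T$, a scale $r\in[\eta,1/(8L)]$, and points with $|x-x'|\le r$. Concavity gives
$$m(s)\le Mr^\gamma\big(1+2\gamma(s/r)^{1/2}\big),\qquad s\ge0. \tag{4.1}$$

*Step 1: an unobserved jump.* In case (S), call a jump *large* if it is a jump of $S$ of size greater than $r$. In case (U), call it large if its mark lies in $E_1\cap\{\rho>r\}$. Large jumps have a deterministic rate $\lambda\in[cr^{-\alpha},Cr^{-\alpha}]$. Let $T_r$ be the first one after $t$.

Its mark is independent of $\mathscr H=\mathscr G_T\vee\mathscr F_{T_r-}$. Controls are predictable. Hence, on $\{T_r<T\}$, the displacement of any controlled state at $T_r$ has an $\mathscr H$-conditional law $Q$ satisfying
$$Q(dy)\ge cr^{-n}1_{\{r<|y|<8r\}}\,dy,\qquad\int|y|^{1/2}Q(dy)\le Cr^{1/2}. \tag{4.2}$$
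In case (U), the first bound uses that $|g|>r$ implies $\rho>r$.

Put $\zeta=T_r\wedge T$. Let $\zeta_k$ be $\zeta$ rounded up to the $k$-th dyadic grid of $[t,T]$.

*Step 2: two controlled paths.* Choose $u$ and $u'$ that are $\varepsilon|z|$-optimal at $(t,x)$ and $(t,x'+z)$, respectively. Set
$$X=X^{t,x;u},\qquad X'=X^{t,x'+z;u'}-z.$$
Use $u$ also from $x+z$, and apply discrete optional stopping to the submartingales of Lemma 3.2. By the Itô isometry, Cauchy–Schwarz and (3.1) with $p=4$,
$$\mathbb E_t|Y^{x+z}_{\zeta_k}-Y^x_{\zeta_k}|\le C|z|\big(\mathbb E_t(\zeta_k-t)^2\big)^{1/4}.$$
The difference of the running costs satisfies the same bound. Thus, for large $k$,
$$w(t,x)\le\mathbb E_tw(\zeta_k,X_{\zeta_k})+\varepsilon+Cr^{\alpha/2}.$$
Using $u'$ also from $x'$ gives the opposite inequality for $w(t,x')$ along $X'$, with the error subtracted. For fixed $z$, the functions $w(s,\cdot)$ are uniformly Lipschitz. Right continuity of the paths therefore gives
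$$w(t,x)-w(t,x')\le\limsup_k\mathbb E_tD_k+2\varepsilon+Cr^{\alpha/2}, \tag{4.3}$$
where $D_k=w(\zeta_k,X_\zeta)-w(\zeta_k,X'_\zeta)$.

Let $\delta=X_{\zeta-}-X'_{\zeta-}$. The process $S$ cancels in $X-X'$. For $K\ge2$, split according to whether $T_r-t\le K^{1/4}r^\alpha$. Then (3.2) gives $\mathbb P_t(|\delta|>Kr)\le CK^{-3/4}$, and so
$$\mathbb E_t|\delta|^{1/2}\le Cr^{1/2}. \tag{4.4}$$
Extend $X-X'$ as a constant after $T$. For any $s_0>0$, compensation and (3.2) give
$$\mathbb P_t(|\delta|\le2r)=\lambda\int_t^\infty\mathbb P_t\big(T_r\ge s,\ |X_{s-}-X'_{s-}|\le2r\big)ds\ge\lambda s_0\big(1-Cs_0r^{-\alpha}\big).$$
Taking $s_0$ to be a small multiple of $r^\alpha$, we obtain
$$\mathbb P_t(|\delta|\le2r)\ge c_0>0. \tag{4.5}$$

*Step 3: contraction.* The field $w(\zeta_k,\cdot)$ is $\mathscr H$-measurable, because $V$ is $\mathbb G$-adapted. Suppose that $T_r<T$ and $|\delta|\le2r$. By (4.2), the conditional laws of $X_\zeta$ and $X'_\zeta$ both dominate $cr^{-n}dy$ on $\{3r<|y-X_{\zeta-}|<6r\}$. They thus have a common part of mass $c_1>0$, which cancels in $\mathbb E[D_k|\mathscr H]$.

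Couple the remaining parts arbitrarily, and use (4.1) and (4.2). On $\{T_r<T\}$ we get
$$\mathbb E[D_k|\mathscr H]\le Mr^\gamma\Big(1-c_11_{\{|\delta|\le2r\}}+C\gamma\big(1+(|\delta|/r)^{1/2}\big)\Big).$$
On $\{T_r\ge T\}$, the smoothness of $h$ gives $D_k\le C|\delta|^\gamma$ a.s. Combine these bounds with (4.3)–(4.5) and let $\varepsilon\downarrow0$:
$$m(r)\le(1-c_0c_1+C\gamma)Mr^\gamma+Cr^\gamma .$$
Choose $\gamma$ with $C\gamma\le c_0c_1/2$. For $r>1/(8L)$, the bound $m(r)\le Cr^\gamma$ is trivial. Hence $M\le C$, that is,
$$|V(t,x+z)-V(t,x)-V(t,x'+z)+V(t,x')|\le C|z||x-x'|^\gamma.$$
This is the asserted bound on $DV$. All the constants used are uniform for $\alpha\in[1,\frac32]$. ∎

## 5. The stochastic HJB equation and its classical solution

Write $\mathcal I\varphi=\varphi(x+g(t,e,x,u))-\varphi(x)$. For fields $v(t,x)$ and $\Psi(t,e,x)$, $e\in E_0$, define
$$\mathcal B^u[v]=b\cdot Dv+\int_E(\mathcal Iv-g\cdot Dv)\,d\nu+\int_{E_0}\mathcal I\Psi\,d\nu,\qquad H(t,x,u)=\mathcal Lv+\mathcal B^u[v]+f .$$
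The stochastic HJB equation is
$$-dv(t,x)=\inf_{u\in U}H(t,x,u)\,dt-\Phi(t,x)\,dW_t-\int_{E_0}\Psi(t,e,x)\,\tilde\mu(de,dt),\qquad v(T,\cdot)=h. \tag{5.1}$$

**Definition 5.1.** A triplet $(v,\Phi,\Psi)$ is *regular* if the following hold for some noninteger $\theta>\alpha$ and some $C$.

1. The field $v$ is $\mathbb G$-adapted and càdlàg in $t$. The field $\Psi$ is jointly measurable and $\mathbb G$-predictable. Almost surely, $\|v(t,\cdot)\|_\theta+\|\Psi(t,e,\cdot)\|_\theta\le C$ for all $t,e$.
2. For every $x$,
$$-dv(t,x)=a(t,x)\,dt-\Phi(t,x)\,dW_t-\int_{E_0}\Psi(t,e,x)\,\tilde\mu(de,dt),$$
with square integrable $\mathbb G$-predictable integrands. The field $a$ is jointly measurable, and $\mathbb E_t\int_t^T|a(s,x)|^2ds\le C$ for all $t,x$.

It is a *classical solution* if, in addition, $v(T,\cdot)=h$ and, for every $x$ and almost every $(t,\omega)$,
$$\Gamma(t,x):=\int_{E_0}|D\Psi(t,e,x)|\,\rho(e)\,\nu(de)<\infty,\qquad a(t,x)=\inf_uH(t,x,u).$$

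Wherever $\Gamma<\infty$, Taylor's formula shows that the integrals in $\mathcal B^u$ converge absolutely, that $H$ is continuous in $u$, and that
$$|H(t,x,u)|\le C+\Gamma(t,x). \tag{5.2}$$

**Theorem 5.1 (Existence).** Let Assumptions 2.1–2.3 hold. Suppose that $\beta<\alpha$, or that $\beta=\alpha<1+\gamma_*$, which includes $\beta=\alpha=1$. Then a version of $V$ is the first component of a classical solution of (5.1). In particular, $V(\cdot,x)$ is a semimartingale with absolutely continuous drift for every $x$.

**Theorem 5.2 (Verification and uniqueness).** Let Assumptions 2.1–2.3 hold, and let $(v,\Phi,\Psi)$ be a classical solution. Then $v(t,x)=V(t,x)$ a.s. for all $(t,x)$. Hence there is at most one classical solution.

We first prove three lemmas. Decrease $\theta$ so that $\theta<2$ if $\alpha<2$, and put $\vartheta=\theta\wedge2$. Then $\vartheta\ge\alpha$ and $\vartheta>\beta$. Fix $p\in(\beta,\vartheta)$ so close to $\beta$ that
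$$\frac{\vartheta-1}{\alpha}+\frac1p>1. \tag{5.3}$$

Let $\chi$ be a smooth probability density supported in the unit ball. Put $r_j=2^{-j}$, $\chi_j=r_j^{-n}\chi(\cdot/r_j)$ for $j\ge0$, and $\chi_{-1}=0$. Define
$$\tilde\varphi_j=\varphi*(\chi_j-\chi_{j-1}),\qquad\varphi_j=\tilde\varphi_j*(\chi_j+\chi_{j-1}).$$
Then $\sum_{i\le j}\varphi_i=\varphi*\chi_j*\chi_j$. If $\|\varphi\|_\theta\le C$, then
$$|D\tilde\varphi_j|+|D\varphi_j|\le Cr_j^{\vartheta-1},\qquad\|D\varphi_j\|_{p-1}\le Cr_j^{\vartheta-p}. \tag{5.4}$$

### 5.1. The semimartingale property

**Lemma 5.3.** Let $\varphi$ be $\mathscr G_{t+\tau}$-measurable with $\|\varphi\|_\theta\le C$, and put $Y=Y^x_{t+\tau}$. Uniformly in $t,x,u,\omega$ and $\varphi$,
$$\mathbb E_t[\varphi(X_{t+\tau})-\varphi(x)]=\tau\,\mathbb E_t\mathcal L\varphi(x)+\sum_j\mathbb E_t[\varphi_j(x+Y)-\varphi_j(x)]+o(\tau), \tag{5.5}$$
$$\big|\mathbb E_t[\varphi_j(x+Y)-\varphi_j(x)]\big|\le C\tau r_j^{\vartheta-p}+C\big(\tau r_j^{2-p}\operatorname{Var}_tD\varphi_j(x)\big)^{1/2}. \tag{5.6}$$

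*Proof.* We have
$$|\varphi(x+\Delta S+Y)-\varphi(x+\Delta S)-\varphi(x+Y)+\varphi(x)|\le C|\Delta S|^{\vartheta-1}|Y|.$$
Condition on $S$ and use (3.1). By (5.3), the conditional mean of the right side is $o(\tau)$. Also $P_\tau\varphi-\varphi=\tau\mathcal L\varphi+o(\tau)$, since $\mathcal L\varphi$ is bounded and Hölder continuous. This proves (5.5).

By (5.4) and (3.1), replacing $\varphi_j(x+Y)-\varphi_j(x)$ by $D\varphi_j(x)\cdot Y$ costs at most $C\tau r_j^{\vartheta-p}$. Write $Y=Y'+Y''$, where $Y'$ is the compensated integral over $\{\rho\le r_j\}$. Then
$$\mathbb E_tY'=0,\qquad\mathbb E_t|Y'|^2\le C\tau r_j^{2-p},\qquad\mathbb E_t|Y''|\le C\tau r_j^{1-p}.$$
Apply (5.4) to the term with $Y''$. For the term with $Y'$, center $D\varphi_j(x)$ and use Cauchy–Schwarz. ∎

**Lemma 5.4.** If $\|V(t,\cdot)\|_\theta\le C$ for all $t$, with $\theta>\alpha$, then a version of $V$ is the first component of a regular triplet.

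*Proof.* Take a dyadic partition $(t_k)$ of $[0,T]$ with step $\tau$, and write $\mathbb E_k=\mathbb E_{t_k}$. Put
$$a^k(x)=\frac{V(t_k,x)-\mathbb E_kV(t_{k+1},x)}\tau,\qquad A^2=\sup_{k,x}\Big\|\mathbb E_k\sum_{i\ge k}\tau|a^i(x)|^2\Big\|_{L^\infty(\Omega)}.$$
The number $A$ is finite. By (3.3) and Lemma 5.3,
$$\sqrt\tau\,|a^k(x)|\le C\sqrt\tau+C\sum_j\big(r_j^{2-p}\operatorname{Var}_kDV_j(t_{k+1},x)\big)^{1/2}. \tag{5.7}$$

Fix $j$ and $x$, and let $\pi_k=DV_j(t_k,x)$. Then $\pi_k-\mathbb E_k\pi_{k+1}=\tau D(a^k)_j(x)$. Hence
$$\operatorname{Var}_k\pi_{k+1}\le\mathbb E_k|\pi_{k+1}|^2-|\pi_k|^2+Cr_j^{\vartheta-1}\tau|D(a^k)_j(x)|. \tag{5.8}$$
The map $\varphi\mapsto D\varphi_j$ is convolution with a kernel of $L^1$ norm at most $C/r_j$. Summing (5.8) therefore gives
$$\mathbb E_k\sum_{i\ge k}\operatorname{Var}_i\pi_{i+1}\le Cr_j^{\vartheta-2}(1+A).$$
Minkowski's inequality in (5.7) now yields
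$$A\le C+C(1+A)^{1/2}\sum_jr_j^{(\vartheta-p)/2}.$$
Thus $A\le C$, independently of the partition.

As the partitions are refined, the step processes $\sum_ka^k(x)1_{(t_k,t_{k+1}]}$ form a martingale on $[0,T]\times\Omega$. They are bounded in $L^2$, so they converge in $L^2$ to a predictable process $a(\cdot,x)$. The limit can be chosen jointly measurable, and it inherits the conditional bound. We obtain
$$V(t,x)=\mathbb E_t\Big[h(x)+\int_t^Ta(s,x)\,ds\Big]$$
for dyadic $t$, and for all $t$ by (3.4). Martingale representation in $\mathbb G$ supplies $\Phi(\cdot,x)$ and $\Psi(\cdot,\cdot,x)$.

It remains to choose versions. Let $\mathcal C$ be the set of restrictions to $\mathbb Q^n$ of functions with $\|\varphi\|_\theta\le C$. It is closed under pointwise limits. The càdlàg versions of $(V(t,x))_{x\in\mathbb Q^n}$ therefore lie in $\mathcal C$ at all times, and they extend to all $x$.

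At an atom $(t,e)$ of $\mu$ in $E_0$, the family $(\Psi(t,e,x))_{x\in\mathbb Q^n}$ is the jump of $V$, so it lies in $2\mathcal C$. The predictable set on which this family is outside $2\mathcal C$ is thus null for $\mu$, and hence for its compensator. Set $\Psi=0$ there and extend it continuously in $x$. The extension gives the jumps of $V(\cdot,x)$ for every $x$, so it is a version of the integrand. ∎

### 5.2. An expansion along controlled paths

Fix a regular triplet, and a partition $(t_k)_{k\le N}$ of $[t,T]$ with constant step $\tau$. A *chain* is a sequence $(x_k)_{k<N}$ of countably valued, $\mathscr F_{t_k}$-measurable points. Put $x(s)=x_k$ on $(t_k,t_{k+1}]$.

Given $r>0$, divide the indices into blocks. A new block begins when $x_k$ is farther than $r$ from the first point of the current block. Call the chain *$K$-tame* if $|x_k|\le K$ and the expected number of blocks is at most $Kr^{-\alpha}$ for every $r\le1$. Set
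$$A=\sup_z\mathbb E\int_t^T|a(s,x(s)+z)|\,ds.$$
This is finite, since each step contributes at most a constant.

For a control $u$, let $X^k=X^{t_k,x_k;u}$, and define the error
$$e_k=\mathbb E_k\Big[v(t_{k+1},X^k_{t_{k+1}})-v(t_{k+1},x_k)+\int_{t_k}^{t_{k+1}}\big(f(s,X^k_s,u_s)-H(s,x_k,u_s)\big)ds\Big].$$

**Lemma 5.5.** For $K$-tame chains,
$$\sup_z\mathbb E\int_t^T\Gamma(s,x(s)+z)\,ds\le C_K(1+A)^{1/2}. \tag{5.9}$$
If $K$ and $A$ remain bounded, then $\sum_k\mathbb E|e_k|\to0$ as $\tau\to0$, uniformly over chains and controls.

*Proof. Step 1: energy at one scale.* Fix $j$, write $r=r_j$, and put
$$\sigma_k(y)=\operatorname{Var}_kDv_j(t_{k+1},y)+\mathbb E_k\int_{t_k}^{t_{k+1}}\|D\Psi_j(s,\cdot,y)\|_\nu^2\,ds.$$
Define $\tilde\sigma_k$ in the same way from $\tilde v_j$ and $\tilde\Psi_j$. Jensen's inequality gives
$$\sigma_k(x_k)\le Cr^{-n}\int_{B_{2r}(x_k)}\tilde\sigma_k(y)\,dy. \tag{5.10}$$

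The process $\pi(s,y)=D\tilde v_j(s,y)$ is bounded by $Cr^{\vartheta-1}$. Its drift is $-D\tilde a_j$ and its jump integrand is $D\tilde\Psi_j$. Use the computation (5.8) for the variance, and Itô's formula for $|\pi|^2$ for the integral. This gives
$$\tilde\sigma_k(y)\le2\big(\mathbb E_k|\pi(t_{k+1},y)|^2-|\pi(t_k,y)|^2\big)+Cr^{\vartheta-2-n}\,\mathbb E_k\int_{t_k}^{t_{k+1}}\!\!\int_{B_{2r}(y)}|a(s,z)|\,dz\,ds .$$

In (5.10), enlarge the ball to the ball of radius $3r$ about the first point of the block. Membership of $k$ in a given block is $\mathscr F_{t_k}$-measurable. Hence the terms containing $\pi$ telescope in expectation, with a contribution of at most $Cr^{2\vartheta-2}$ per block. The remaining term involves $a$ only on $B_{6r}(x_k)$. Since $\vartheta\ge\alpha$,
$$\mathbb E\sum_k\sigma_k(x_k)\le CKr^{2\vartheta-2-\alpha}+Cr^{\vartheta-2}A\le C_Kr^{\vartheta-2}(1+A).$$
Put $d_{k,j}=\tau r^{\vartheta-p}+(\tau r^{2-p}\sigma_k(x_k))^{1/2}$. By Cauchy–Schwarz,
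$$\mathbb E\sum_kd_{k,j}\le C_K\,r_j^{(\vartheta-p)/2}(1+A)^{1/2}. \tag{5.11}$$

*Step 2: summation over scales.* Splitting the marks at $\rho=r$ gives
$$\int_{E_0}|D\Psi_j|\rho\,d\nu\le Cr^{\vartheta-p}+Cr^{1-p/2}\|D\Psi_j\|_\nu .$$
Sum over $j$ and use (5.11). This proves (5.9), because a translation of the chain changes neither its blocks nor $A$.

By (5.4), the remaining parts of $\mathcal B^u[v_j]$ are bounded by $Cr^{\vartheta-p}$. Let $Y$ be the process of Section 3 associated with $X^k$, and put
$$e_{k,j}=\mathbb E_k\Big[v_j(t_{k+1},x_k+Y_{t_{k+1}})-v_j(t_{k+1},x_k)-\int_{t_k}^{t_{k+1}}\mathcal B^{u_s}[v_j](s,x_k)\,ds\Big].$$
Together with (5.6), the preceding bounds give $|e_{k,j}|\le Cd_{k,j}$. By (5.5) and the Lipschitz continuity of $f$,
$$e_k=\sum_je_{k,j}+\mathbb E_k\int_{t_k}^{t_{k+1}}\big(\mathcal Lv(t_{k+1},x_k)-\mathcal Lv(s,x_k)\big)ds+o(\tau).$$
The field $\mathcal Lv$ is bounded, and it is càdlàg in time locally uniformly in $x$. The expected absolute values of the middle terms therefore have sum $o(1)$. In view of (5.11), it remains to prove that $\sum_k\mathbb E|e_{k,j}|\to0$ for each fixed $j$.

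*Step 3: a fixed scale.* Write $v_j=v*\psi$ with $\psi\in C_c^\infty$. As in the proof of the Itô–Wentzell formula in [9], apply the product rule to
$$v(s,z)\big[\psi(x_k+Y_s-z)-\psi(x_k-z)\big]$$
and integrate in $z$. The only covariation comes from atoms of $\mu$ in $E_0$. We obtain
$$e_{k,j}=\mathbb E_k\int_{t_k}^{t_{k+1}}\Big(\hat{\mathcal B}_s-\mathcal B^{u_s}[v_j](s,x_k)-a_j(s,x_k+Y_s)+a_j(s,x_k)\Big)ds .$$
Here $\hat{\mathcal B}_s$ is $\mathcal B^{u_s}[v_j]$ with the fields based at $x_k+Y_s$ and the coefficients $b,g$ evaluated at $X^k_s$.

Put
$$G(s)^2=1+\int_{\mathbb R^n}\frac{|a(s,z)|^2+\|\Psi(s,\cdot,z)\|_\nu^2}{(1+|z|)^{n+1}}\,dz.$$
Regularity and Itô's formula for $v(\cdot,z)^2$ give $\mathbb E\int_0^TG^2ds<\infty$. All derivatives of $v_j$ are bounded. Those of $a_j$ and $\Psi_j$ at a point $y$ are bounded by constants times the $L^2(B_4(y))$ norms of $a$ and $\Psi$. Since $\rho\in L^2(\nu)$, the integrand above is at most
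$$C_{j,K}\,G(s)\,(1+|Y_s|)^{n+1}\big(|Y_s|+|S_s-S_{t_k}|\wedge1\big)$$
in absolute value. The same local bounds justify the use of Fubini's theorem. By (3.1), the factor multiplying $G(s)$ tends to zero in $L^2$, uniformly in $s$, the chain and the control. Cauchy–Schwarz completes the proof. ∎

### 5.3. Proofs of the theorems

*Proof of Theorem 5.1.* Theorem 4.1 gives a bound in $C^\theta$ with $\theta>\alpha$. By Lemma 5.4, $V$ belongs to a regular triplet.

Fix $x$, and take the constant chain $x_k=x$ on dyadic partitions of $[0,T]$. For this chain $A\le C$. By (5.9), $\Gamma(\cdot,x)$ is integrable. By (5.2), so is $H_*(\cdot,x)=\inf_uH(\cdot,x,u)$.

Let $u$ be $\tau^2$-optimal in (3.3) on each step, starting from $x$. Let $u'$ be a predictable minimizer of $H(s,x,\cdot)$, which exists by measurable selection. Then (3.3) gives
$$\Big|\mathbb E_k\int_{t_k}^{t_{k+1}}(a-H_*)(s,x)\,ds\Big|\le\tau^2+|e_k(u)|+|e_k(u')| .$$
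Take expectations, sum over $k$ and let $\tau\to0$. By martingale convergence on $[0,T]\times\Omega$, the left side tends to $\mathbb E\int_0^T|a-H_*|(s,x)\,ds$. By Lemma 5.5, the right side tends to zero. ∎

*Proof of Theorem 5.2.* Fix $(t,x)$, a control $u$ with state $X$, and $R>|x|$. Let $k_R$ be the first index with $|X_{t_k}|>R$, or $N$ if there is none. For $k<k_R$, let $x_k$ be a point of $\tau^2\mathbb Z^n$ nearest to $X_{t_k}$. Afterwards put $x_k=0$.

For small $\tau$, this chain is $K$-tame with $K$ independent of $\tau$ and $u$. Indeed, use (3.2) and the corresponding bound for $S$. After any stopping time, $X$ stays within $r/2$ of its position for a time $cr^\alpha$ with conditional probability at least $1/2$. This bounds the expected number of blocks when $r\ge\tau$, where the rounding is negligible. When $r<\tau$, there are at most $N\le Tr^{-\alpha}$ blocks.

By (5.2) and (5.9), $A\le C+C_K(1+A)^{1/2}$. Since $A$ is finite, it is bounded independently of $\tau$ and $u$.

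Now use the equation at $x_k$, the definition of $e_k$ and the Lipschitz bounds. For $k<k_R$,
$$\mathbb E_k\Big[v(t_{k+1},X_{t_{k+1}})+\int_{t_k}^{t_{k+1}}f\Big]-v(t_k,X_{t_k})=\mathbb E_k\int_{t_k}^{t_{k+1}}\big(H(s,x_k,u_s)-H_*(s,x_k)\big)ds+e_k+O(\tau^2).$$
Summation gives
$$J(t,x;u)-v(t,x)=\mathbb E_t\int_t^{t_{k_R}}\big(H(s,x(s),u_s)-H_*(s,x(s))\big)ds+\mathcal E,$$
where
$$\mathbb E|\mathcal E|\le\sum_k\mathbb E|e_k|+C\tau+C\,\mathbb P(k_R<N).$$
This bound tends to zero, uniformly in $u$, as first $\tau\to0$ and then $R\to\infty$. The integrand is nonnegative, so $v\le V$.

For the reverse inequality, construct $u^\tau$ one step at a time. On $(t_k,t_{k+1}]$, let it minimize $H(s,\cdot,\cdot)$ in $u$ at the lattice point nearest to $X_{t_k}$. The integral then vanishes, so $J(t,x;u^\tau)\to v(t,x)$ in $L^1$. Hence $V\le v$. Finally, $v$ determines $\Phi$ and $\Psi$ through its martingale part. ∎

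**Remark 5.1.** The proof also shows that the sampled feedback controls $u^\tau$ are asymptotically optimal. No optimal control is assumed to exist.

## 6. Loss of regularity above order one

**Theorem 6.1.** Let $1<\theta<\alpha=\beta<2$. There are $T$, $L$ and a problem satisfying Assumptions 2.1, 2.2 and 2.3(S) with the following properties. We have $n=1$, $U=\{-1,1\}$ and $b=f=0$. The function $h$ is deterministic and smooth with bounded derivatives, and $g$ is deterministic and independent of $x$. The value function is even in $x$, and
$$\limsup_{x\to0}\frac{V(0,0)-V(0,x)}{|x|^\theta}=\infty,\qquad\mathcal LV(0,0)=-\infty.$$
In particular, (5.1) has no classical solution in the sense of Definition 5.1.

*Proof. Step 1: the model.* Let $\varepsilon\in(0,\frac14)$, to be chosen below. Take $E=E_0=(0,2/\varepsilon]$, $\rho(e)=e$ and $\nu(de)=\Lambda e^{-1-\alpha}de$. For $\ell\in(0,1]$, put
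$$I_\ell=(\ell/\varepsilon,2\ell/\varepsilon],\qquad\tau_\ell=(\varepsilon\ell)^\alpha.$$
By scaling, a single choice of $\Lambda=\Lambda(\varepsilon,\alpha)$ gives $\tau_\ell\int_{I_\ell}e\,d\nu=\ell$ for all $\ell$.

A *stage of scale $\ell$* is a time interval of length $\tau_\ell$ on which $g=ue1_{I_\ell}(e)$. The displacement during a stage is
$$Z=\Delta S+D+\sum_{i\le\mathcal N}u_ie_i .$$
The $e_i$ are the marks in $I_\ell$, and the $u_i$ are the values of the control at their times. The compensator $D$ satisfies $|D|\le\ell$, and the constant controls give $D=\pm\ell$. The Poisson variable $\mathcal N$ has mean at most $\varepsilon$, and $\mathbb E\sum e_i=\ell$.

The data are deterministic, so $V$ is deterministic by the freezing argument of Lemma 3.2. Going backward through a stage transforms $w=-V$ into
$$w^+(x)=\sup_u\mathbb E\,w(x+Z).$$
This map preserves the class of bounded, even, $1$-Lipschitz functions $w$ for which $w+x^2/2$ is convex. For such a function, put
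$$\psi(x)=w(x)-w(0)+x^2/2,\qquad M(w)=\sup_{0<x\le1}x^{-\theta}\psi(x).$$

*Step 2: one stage doubles $M$.* Suppose that $1/\varepsilon\le M=M(w)<\infty$, and normalize $w(0)=0$. Choose $\ell\le1$ such that
$$\psi(\ell)\ge q/2,\qquad q:=M\ell^\theta.$$
Convexity gives $0\le\psi'(y)\le\psi(2y)/y$ for $y>0$. Together with $|w'|\le1$, this yields
$$|w'(y)|\le CM|y|^{\theta-1},\qquad|w(y)|\le CM|y|^\theta. \tag{6.1}$$
In this step, constants depend only on $\alpha$ and $\theta$. For $|x|\le\ell$ and any control, we evaluate $\mathbb Ew(x+Z)$ as follows.

- Deleting $\Delta S$ changes it by at most
$$CM\,\mathbb E\Big[|\Delta S|\Big(2\ell+\sum e_i+|\Delta S|\Big)^{\theta-1}\Big]\le C\varepsilon q.$$
Here we use the independence of $S$ and $\mu$, and $\theta<\alpha$.
- The event $\{\mathcal N\ge2\}$ contributes at most $Cq\varepsilon^{-\theta}\mathbb E[\mathcal N^2;\mathcal N\ge2]\le C\varepsilon^{2-\theta}q$ in absolute value.
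- On $\{\mathcal N=1\}$, evenness and (6.1) give $|w(x+D+u_1e_1)-w(e_1)|\le C\varepsilon^{1-\theta}q$. Up to $O(\varepsilon^{2-\theta}q)$, this event contributes a constant independent of $x$ and of the control.
- On $\{\mathcal N=0\}$, we have $w(x+D)=\psi(x+D)+O(\ell^2)$, where $\ell^2\le\varepsilon q$. Also $\psi(x+D)\le\psi(|x|+\ell)\le Cq$, and a constant control gives equality in the first inequality.

Consequently
$$w^+(x)=\text{const}+\psi(|x|+\ell)+O(\varepsilon^{2-\theta}q),\qquad|x|\le\ell.$$
Put $\delta=C_1\varepsilon^{2-\theta}$, with $C_1$ large enough. Convexity of $\psi$ gives
$$w^+(x)-w^+(0)\ge\frac{qx}{2\ell}-\delta q,\qquad0\le x\le\ell.$$
Fix $\varepsilon$ so small that $4\delta\le1$ and $4^{-\theta}\delta^{1-\theta}\ge2$. Taking $x=4\delta\ell$, we obtain $M(w^+)\ge2M$.

From now on, constants may depend on $\varepsilon$. We have $\mathbb EZ=0$ and $\mathbb E|Z|^\theta\le C\ell^\theta$. Semiconvexity and the Lipschitz bound give, with $w'$ the right derivative,
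$$w(x+z)-w(x)-w'(x)z\ge-\min(z^2/2,\,2|z|)\ge-2|z|^\theta.$$
Combining this with (6.1), we get
$$w^+(x)\ge w(x)-C_2q\quad\text{for all }x,\qquad w^+(0)\le w(0)+C_2q. \tag{6.2}$$

*Step 3: iteration.* Consider the function equal to $|x|-x^2/2$ on $[-1,1]$ and to $1/2$ elsewhere. A sufficiently fine even mollification $w_0$ lies in our class and satisfies $1/\varepsilon\le M(w_0)<\infty$. Put $h=-w_0$ and $w_{j+1}=w_j^+$, with $\psi_j,M_j,\ell_j,q_j$ as in Step 2. Arrange the stages backward in time, and let $T$ be their total length.

If some $M_j$ is infinite, stop there. The first assertion then already holds. Otherwise $M_j\ge2^j/\varepsilon$. Since $q_j/2\le\psi_j(\ell_j)\le2\ell_j$, we have
$$\ell_j\le\ell_j^{\theta-1}\le4/M_j,\qquad q_j\le16/M_j.$$
Thus $T<\infty$, and (3.4) gives $w_j\to w_\infty=-V(0,\cdot)$.

Since $(3/2)^jq_j\to0$, there are infinitely many $j$ at which this sequence is at least as large as all its later terms. For these $j$ we have $\sum_{i\ge j}q_i\le3q_j$. By (6.2) and convexity,
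$$\psi_\infty(x)\ge\psi_j(x)-6C_2q_j\ge\frac{q_jx}{2\ell_j}-6C_2q_j,\qquad x\ge\ell_j.$$
At $x_j=(12C_2+2)\ell_j$ this gives $\psi_\infty(x_j)\ge q_j\ge cM_jx_j^\theta$. The first assertion follows.

In either case, the function $\psi$ associated with $-V(0,\cdot)$ is nonnegative and nondecreasing on $(0,\infty)$. Hence $\int_x^{2x}\psi(y)y^{-1-\alpha}dy\ge c\,\psi(x)x^{-\alpha}$, which is unbounded as $x\downarrow0$. Since $\int_0^1y^{1-\alpha}dy<\infty$, we conclude that $\mathcal LV(0,0)=-\infty$. The last assertion follows from Theorem 5.2. ∎

## 7. Conclusion

Under Assumptions 2.1–2.3, equation (5.1) has a classical solution for all admissible data exactly when $\beta<\alpha$ or $\beta=\alpha=1$. In these cases the solution is unique, and the value function is a semimartingale at every state.

The singularity in Theorem 6.1 occurs at one instant. It rules out the uniform bounds of Definition 5.1, but not a solution that is classical only at almost every time. We have not decided whether the value function is a semimartingale at every state for general random data with $1<\beta=\alpha<2$. Recursive costs and controlled Brownian noise are also outside our results.

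## References

1. N. Alibaud, J. Droniou, J. Vovelle. Occurrence and non-appearance of shocks in fractal Burgers equations. *J. Hyperbolic Differ. Equ.* 4 (2007).
2. R. F. Bass, D. A. Levin. Harnack inequalities for jump processes. *Potential Anal.* 17 (2002).
3. L. Caffarelli, L. Silvestre. The Evans–Krylov theorem for nonlocal fully nonlinear equations. *Ann. of Math.* 174 (2011).
4. P. Cardaliaguet, B. Seeger, P. Souganidis. Mean field games with common noise and degenerate idiosyncratic noise. arXiv:2207.10209.
5. H. Chang-Lara, G. Dávila. Hölder estimates for non-local parabolic equations with critical drift. *J. Differential Equations* 260 (2016).
6. S. Chen, S. Tang. Semi-linear backward stochastic integral partial differential equations driven by a Brownian motion and a Poisson point process. *Math. Control Relat. Fields* 5 (2015).
7. A. Debussche, N. Fournier. Existence of densities for stable-like driven SDE's with Hölder continuous coefficients. *J. Funct. Anal.* 264 (2013).
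8. H. Dong, H. Zhang. On Schauder estimates for a class of nonlocal fully nonlinear parabolic equations. *Calc. Var. Partial Differential Equations* 58 (2019).
9. N. V. Krylov. On the Itô–Wentzell formula for distribution-valued processes and related topics. *Probab. Theory Related Fields* 150 (2011).
10. H. Kunita. Stochastic differential equations based on Lévy processes and stochastic flows of diffeomorphisms. In *Real and Stochastic Analysis*, Birkhäuser, 2004.
11. Y. Li, S. Tang, Y. Ye. Uniform spatial Schauder estimates for general backward stochastic partial differential equations with random coefficients. arXiv:2611.22285.
12. D. Liang, Q. Meng. Viscosity solutions of stochastic Hamilton–Jacobi–Bellman equations with jumps. arXiv:2605.20593.
13. Q. Meng, Y. Dong, Y. Shen, S. Tang. Optimal controls of stochastic differential equations with jumps and random coefficients: stochastic Hamilton–Jacobi–Bellman equations with jumps. arXiv preprint, November 2020.
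14. S. Peng. Stochastic Hamilton–Jacobi–Bellman equations. *SIAM J. Control Optim.* 30 (1992).
15. J. Qiu. Existence and uniqueness of viscosity solutions for stochastic Hamilton–Jacobi–Bellman equations. arXiv:2610.10806.
16. L. Silvestre. On the differentiability of the solution to the Hamilton–Jacobi equation with critical fractional diffusion. *Adv. Math.* 226 (2011).
17. S. Tang, W. Wei. On the Cauchy problem for backward stochastic partial differential equations in Hölder spaces. *Ann. Probab.* 44 (2016).
18. Y. Ye, Y. Li, S. Tang. Fractional backward stochastic partial differential equations with applications to stochastic optimal control of partially observed systems driven by Lévy processes. Preprint, 2024.
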